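# Barren plateaus from learning the late-time dynamics of generic XYZ chains with local cost functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local cost functions have barren plateaus when the target is a Haar random unitary. Garcia, Zhao, Bu and Jaffe asked whether integrable targets escape this no-go theorem. We show that the theorem extends to the integrable XYZ chain with free ends, for almost all couplings and every even length $n\ge16$. The evolution time is averaged over an infinite interval, and the input is any product state with independent random preparation errors of arbitrarily small fixed size. The main step is a proof that these chains have non-degenerate energy gaps, a property previously observed numerically in interacting integrable chains. We complement this with lower bounds. For such inputs, no target makes the mean-square training signal decay faster than exponentially. For perturbed computational basis inputs, the plateau of the linear cross-entropy benchmark disappears when one of the three couplings vanishes.

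## 1 Introduction

A quantum learning model has a barren plateau when the gradients of its cost function are exponentially small in the number of qubits [1]. Local cost functions remove some of these plateaus [2], but a plateau can also come from the target. Holmes et al. [3] proved this for global properties of scramblers. Garcia, Zhao, Bu and Jaffe [4] proved that it persists when one learns a single output qubit of a Haar random unitary. They closed by asking whether local cost functions avoid barren plateaus for integrable dynamics, which typically does not scramble.

The question is tied to the size of temporal fluctuations. If a Hamiltonian has non-degenerate energy gaps, then fluctuations are bounded by the inverse effective dimension of the initial state [5, 6]. Free fermions violate this condition, and their quadratic observables generally have polynomially large fluctuations [7]. For chains solved by the Bethe ansatz, numerical studies find few gap degeneracies and exponentially small fluctuations [7–9]. We know of no earlier proof of the gap condition for a homogeneous interacting integrable chain.

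Rigorous results on the gap condition concern larger families of Hamiltonians. Huang [10] proved it for almost every chain with independently chosen local terms. Keating, Linden and Wells [11] proved the weaker property of a simple spectrum for almost every translation-invariant ring of odd prime length. Integrable chains have measure zero in these families, so such results do not apply to them. The XYZ chain has only two free parameters up to scale, and it has an extensive family of conserved charges [12, 13].

In Theorem 1, we prove that the open XYZ chain of even length $n\ge16$ has non-degenerate gaps for almost all couplings, including explicit ones. In Theorem 2, we deduce a barren plateau for both cost functions of [4], at late times and for randomly perturbed product inputs. Hence the Haar random target can be replaced by evolution under one fixed, nearest-neighbor, integrable Hamiltonian. Proposition 1 limits further improvement: the decay cannot be faster than exponential, and the conclusion fails at the free-fermion couplings.

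## 2 Main results

### 2.1 XYZ chain

The XYZ chain with free ends is

$$
H=\sum_{j=1}^{n-1}\left(J_xX_jX_{j+1}+J_yY_jY_{j+1}+J_zZ_jZ_{j+1}\right). \tag{2.1}
$$

It is integrable for all real couplings [13]. List its eigenvalues $E_a$ with multiplicity. We say that $H$ has *non-degenerate gaps* if

$$
E_a+E_d=E_b+E_c\quad\Longrightarrow\quad\{a,d\}=\{b,c\}\ \text{as multisets}. \tag{2.2}
$$

This condition implies that the spectrum is simple.

We call the couplings *generic* if $J_x\neq0$ and the ratios $J_y/J_x$ and $J_z/J_x$ are algebraically independent over $\mathbb Q$. Almost every triple is generic. By the Lindemann–Weierstrass theorem, $(1,e,e^{\sqrt2})$ is an example.

**Theorem 1.** *For every even $n\ge16$, there is a nonzero homogeneous polynomial $\mathcal D_n\in\mathbb Z[J_x,J_y,J_z]$ such that $H$ has non-degenerate gaps exactly when $\mathcal D_n\ne0$. In particular, a chain with generic couplings has non-degenerate gaps at every even length $n\ge16$.*

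The length must be even. For odd $n$, the symmetries $X^{\otimes n}$ and $Z^{\otimes n}$ anticommute, so every level is degenerate.

The proof expands the energies around $J_z=0$, where $H$ splits into two free-fermion chains. Analytic continuation in $J_y/J_x$ permutes the modes of the two chains arbitrarily and independently. A resonance that holds for all couplings must therefore survive all of these permutations. First-order perturbation theory then confines the resonance to one chain, and a pole of the second-order energy at $J_x=J_y$ excludes it.

The reduction to a polynomial follows [10, 14]. The idea of perturbing a free-fermion point and using its arithmetic appears in [11]. Galois groups of Heisenberg ground-state energies have been computed for small sizes in [15].

### 2.2 Barren plateaus from integrable dynamics

We use the learning problem of [4]. Let $p(x)$ be the probability of outcome $x\in\{0,1\}$ on the first qubit of $V|\psi\rangle$, and set $f=p(0)-p(1)$. A model state $|\Psi(\theta)\rangle$ is trained with the cost $C=\langle\Psi(\theta)|O\otimes I^{\otimes n-1}|\Psi(\theta)\rangle$. The linear cross-entropy benchmark (XEB) and the cross-entropy correspond to

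$$
O_\chi=fZ,\qquad O_E=-\sum_x\ln p(x)\,|x\rangle\langle x|.
$$

The gradients are controlled by $\epsilon(O)=\|O-\tfrac12\mathrm{Tr}\{O\}I\|_{\rm HS}^2$. Here

$$
\epsilon(O_\chi)=2f^2,\qquad \epsilon(O_E)=2\,\mathrm{artanh}^2f. \tag{2.3}
$$

For Haar random $V$, the mean of $\epsilon(O_\chi)$ is $2/(2^n+1)$ [4].

We consider architectures in which every partial derivative satisfies

$$
\mathbb E_\theta\big[(\partial C)^2\big]\le K\left(\epsilon(O)+2^{-n}\|O\|_\infty^2\right), \tag{2.4}
$$

with $K$ independent of $n$ and $O$. Two standard classes have this property.

- For the matrix product state (MPS) architecture of [4], with qubits and with fixed bond dimension and generators, (2.4) follows from the finite-$n$ variance formulas in the proof of Theorem 1 of that paper.
- For any circuit in which each parameter enters one gate $e^{-i\theta G}$ with $\|G\|_\infty$ bounded, we have $|\partial C|^2\le2\|G\|_\infty^2\epsilon(O)$ at every $\theta$. This holds because $\partial C$ is the expectation of a commutator with the traceless part of $O$.

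We now specify the input. Fix any product state $\bigotimes_j|\varphi_j\rangle$, such as a computational basis state, and fix $\kappa\in(0,1]$. Draw each qubit of $|\psi\rangle=\bigotimes_j|\psi_j\rangle$ independently and uniformly from the spherical cap

$$
|\langle\varphi_j|\psi_j\rangle|^2\ge1-\kappa. \tag{2.5}
$$

Thus $\kappa$ bounds the preparation error of each qubit, and $\kappa=1$ gives a uniformly random product state.

**Lemma 1.** *For every orthonormal basis $\{|a\rangle\}$, the input (2.5) satisfies*

$$
\mathbb E_\psi\sum_a|\langle a|\psi\rangle|^4\le2^{-\kappa n/4}.
$$

*For $\kappa=1$, the bound improves to $(2/3)^n$.*

The case $\kappa=1$ is due to Huang and Harrow [14]. The extension to small $\kappa$ uses the higher moments considered in [10].

Take $V=e^{-iHt}$, and write

$$
\langle\,\cdot\,\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E_\psi[\,\cdot\,]\,dt.
$$

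**Theorem 2.** *Let the couplings be generic, let $n\ge16$ be even, and draw the input from (2.5). Then*

$$
\langle\epsilon(O_\chi)\rangle\le2\cdot2^{-\kappa n/4},\qquad
\langle\epsilon(O_E)\rangle\le128\,n^2\ln^2(8/\kappa)\,2^{-\kappa n/4}. \tag{2.6}
$$

*For fixed $\kappa$, both cost functions have a barren plateau in every architecture satisfying (2.4):*

$$
\big\langle\mathbb E_\theta[(\partial C)^2]\big\rangle=\mathcal O\big(n^22^{-\kappa n/4}\big).
$$

*The same bounds hold if any other qubit is measured, in any basis.*

As in [4], the plateau arises because the target distribution is exponentially close to uniform. The theorem concerns gradients; it does not say that this distribution is hard to approximate.

The input in [4] is exactly $|0\rangle^{\otimes n}$. We recover that setting by moving the preparation errors into the Hamiltonian.

**Corollary 1.** *Let the couplings be generic, let $n\ge16$ be even, and let $\kappa\in(0,1]$. There is a product $U=\bigotimes_jU_j$ of single-qubit unitaries, with $\|U_j-I\|_\infty\le\sqrt{2\kappa}$, that has the following property. For the integrable nearest-neighbor Hamiltonian $U^\dagger HU$ and the input $|0\rangle^{\otimes n}$, the infinite-time average of $\epsilon(O_\chi)$ is at most $2\cdot2^{-\kappa n/4}$.*

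### 2.3 Lower bounds

**Proposition 1.** *Draw the input from (2.5).*

1. *For every unitary $V$, we have $\mathbb E_\psi\,\epsilon(O_\chi)\ge2(\kappa^2/6)^n$. For $\kappa=1$, the bound improves to $2\cdot3^{-n}$.*
2. *Let $V=e^{-iHt}$ with $n$ even and $J_xJ_yJ_z=0$, and let $|\varphi_1\rangle$ be $|0\rangle$ or $|1\rangle$. Then $\langle\epsilon(O_\chi)\rangle\ge1/(2n^2)$.*

The first part shows that the decay in Theorem 2 is of the correct order. For uniformly random product inputs, the chains of Theorem 2 satisfy

$$
2\cdot3^{-n}\le\langle\epsilon(O_\chi)\rangle\le2\,(2/3)^n.
$$

The second part is a version of the free-fermion behavior described in [7]. The XEB cost equals $f$ times the cost with the fixed observable $Z$. In the MPS architecture, the latter has a derivative whose variance is at least inverse polynomial [4, Corollary 2]. The XEB therefore has no barren plateau when one coupling vanishes. Generic couplings are dense, so an arbitrarily small change of the couplings restores the plateau.

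## 3 Conclusion

Integrability does not by itself protect local cost functions from barren plateaus. At even lengths $n\ge16$, late times and perturbed basis inputs, the XYZ family exhibits both behaviors. The XEB signal is at least inverse polynomial at the free-fermion couplings and exponentially small at almost all others.

Three cases are not covered. We give no bound on the averaging time, and the long-lived edge mode of the XYZ chain [16] suggests that a polynomial bound fails in general. We do not treat the XXZ line, whose couplings are not generic. Finally, Theorem 2 needs $\kappa>0$. Does an exact basis state also have exponentially large effective dimension in the unrotated chain? By Theorem 1 and the argument in appendix C, that would suffice for a barren plateau of the XEB.

---

Appendix A contains the proof of Theorem 1, and appendix B that of Lemma 1. Theorem 2 and Corollary 1 are proved in appendix C, and Proposition 1 in appendix D.

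## A Proof of Theorem 1

Define

$$
\mathcal D_n=\prod_{\{a,d\}\ne\{b,c\}}(E_a+E_d-E_b-E_c),
$$

where the product runs over ordered quadruples. This is a homogeneous symmetric polynomial in the eigenvalues, with integer coefficients. The entries of $H$ are integer linear forms in the couplings, so $\mathcal D_n$ is a homogeneous element of $\mathbb Z[J_x,J_y,J_z]$. It remains to show that $\mathcal D_n$ is not identically zero.

Throughout this appendix, set

$$
n=2N,\qquad N\ge8,\qquad L=n+1,\qquad(J_x,J_y,J_z)=(1+\delta,1-\delta,z).
$$

Primes label the second of two fermion chains, and dots denote derivatives in $\delta$.

### A.1 Free fermions

We recall the solution at $z=0$ [17] in the form that we need. For odd $j$, set $A_j=X_jX_{j+1}$ and $A_j'=Y_jY_{j+1}$. For even $j$, exchange these definitions. With $a_j=1+(-1)^{j+1}\delta$ and $a_j'=1-(-1)^{j+1}\delta$,

$$
H=\sum_{j=1}^{n-1}\left(a_jA_j+a_j'A_j'-zA_jA_j'\right).
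$$

Define $\gamma_1=Y_1$, $\gamma_1'=X_1$, $\gamma_{j+1}=-i\gamma_jA_j$ and $\gamma_{j+1}'=-i\gamma_j'A_j'$. Up to signs, these are the $2n$ Jordan–Wigner operators $Z_1\cdots Z_{j-1}X_j$ and $Z_1\cdots Z_{j-1}Y_j$. They are anticommuting Hermitian involutions, and

$$
A_j=i\gamma_j\gamma_{j+1},\qquad A_j'=i\gamma_j'\gamma_{j+1}'.
$$

Let $M(\delta)$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and off-diagonal entries $a_j$. It commutes with the reflection $j\mapsto L-j$. Let $u_1,\dots,u_N$ be its real orthonormal reflection-even eigenvectors, with eigenvalues $\lambda_k(\delta)$. The vectors $\bar u_k(j)=(-1)^ju_k(j)$ are reflection-odd, have eigenvalues $-\lambda_k$, and complete the basis. The primed chain is described by $M(-\delta)$, so $\lambda_k'(\delta)=\lambda_k(-\delta)$.

At $\delta=0$,

$$
u_k(j)=\sqrt{2/L}\,\sin p_kj,\qquad p_k=\frac{(2k-1)\pi}L,\qquad\lambda_k=2c_k,\qquad c_k=\cos p_k.
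$$

We use three facts.

- **(F1)** Since $L$ is odd, the numbers $|c_k|$ are distinct and nonzero. In particular, $u_k$ and $\lambda_k$ are analytic near $\delta=0$.
- **(F2)** Taking the trace on even vectors gives $\sum_k\lambda_k=a_N$ and $\sum_k\lambda_k'=a_N'$. In particular, $\sum_kc_k=1/2$.
- **(F3)** Each $1/(2c_k)$ is an algebraic integer, because $M(0)$ is an integer matrix of determinant $\pm1$.

For a real vector $u$, put $\eta(u)=2^{-1/2}\sum_ji^ju(j)\gamma_j$. Then $\eta(u)^\dagger=\eta(\bar u)$, and the operators $\eta_k=\eta(u_k)$ are canonical fermions. Inverting this relation gives

$$
A_j=2(-1)^j\sum_{u,v}u(j)v(j+1)\,\eta(u)\eta(v),
$$

where $u$ and $v$ run over the basis $\{u_k,\bar u_k\}$. Define

$$
\hat s_k=[\eta_k^\dagger,\eta_k],\qquad w_k(j)=2u_k(j)u_k(j+1),\qquad\omega_j(u,v)=u(j)v(j+1)-v(j)u(j+1).
$$

Grouping terms, we obtain

$$
A_j=\sum_kw_k(j)\hat s_k+2(-1)^j\sum_{\{u,v\}}\omega_j(u,v)\,\eta(u)\eta(v). \tag{A.1}
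$$

The last sum is over unordered pairs of basis vectors with different mode indices. For such a pair, $\sum_ja_j(-1)^j\omega_j(u,v)=\bar u^TMv=0$. Hence $\sum_ja_jA_j=\sum_k\lambda_k\hat s_k$.

The same formulas hold for the primed chain. The eigenstates at $z=0$ are thus labeled by $\sigma=(s,s')\in\{\pm1\}^N\times\{\pm1\}^N$, and their energies are

$$
E_\sigma^{(0)}=\sum_k(s_k\lambda_k+s_k'\lambda_k').
$$

At $\delta=0$, we have $w_k(j)=\frac2L[c_k-\cos((2j+1)p_k)]$. Both $w_k(j)$ and $\omega_j$ then vanish at $j=0$ and $j=n$, so sums over bonds may be extended to $0\le j\le n$. We will use

$$
\sum_{j=0}^{n}\cos\big(\vartheta(j+\tfrac12)\big)=\frac{\sin L\vartheta}{2\sin(\vartheta/2)}=0
\qquad\text{for }\vartheta\in\tfrac\pi L\mathbb Z\setminus2\pi\mathbb Z. \tag{A.2}
$$

First-order perturbation theory for $M(\delta)$ gives

$$
\dot\lambda_k(0)=\sum_{j=0}^n(-1)^{j+1}w_k(j)=\frac2L\Big(\frac1{c_k}-c_k\Big). \tag{A.3}
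$$

Here the alternating sum of cosines telescopes after multiplication by $2c_k$.

### A.2 Permuting the modes

Let $\mathbb F$ be the field generated over $\mathbb C(\delta)$ by the germs $\lambda_k$ and $\lambda_k'$ at $\delta=0$.

**Lemma 2.** *The Galois group of $\mathbb F/\mathbb C(\delta)$ is $S_N\times S_N$. Its two factors permute the $\lambda_k$ and the $\lambda_k'$.*

A related Chebyshev description is used in [18] to show that the exceptional points of the open XY chain have order two. We also need their locations.

*Proof.* The Galois group equals the monodromy group, which we compute in the variable $\tau=J_y/J_x$. Let $U_m(\cos\vartheta)=\sin((m+1)\vartheta)/\sin\vartheta$ be the Chebyshev polynomials, and define the rational map

$$
\Phi(c)=-\frac{U_N(c)}{U_{N-1}(c)},
$$

which has degree $N$. Suppose that $\tau=\Phi(c)$, and set

$$
u(2m)=U_{m-1}(c),\qquad u(2m-1)=U_{N-m}(c),\qquad1\le m\le N.
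$$

This vector is reflection-even. The identity $U_{N-1}U_{N-m}-U_NU_{N-m-1}=U_{m-1}$ shows that it is an eigenvector of $M/J_x$, with eigenvalue $\mu=1/U_{N-1}(c)$. The identity $U_{N-1}^2+U_N^2-2cU_{N-1}U_N=1$ gives

$$
\mu^2=1+\tau^2+2\tau c. \tag{A.4}
$$

Distinct points of a generic fiber of $\Phi$ therefore give distinct eigenvalues. So the $\lambda_k$ have the same monodromy as $\Phi$.

All poles of $\Phi$, including infinity, are simple. We have $\Phi=-2c+U_{N-2}/U_{N-1}$, and the last term has real poles with positive residues by interlacing. Hence $\Phi$ has no real critical point. At a critical point we can thus write $c=\cos\vartheta$, with $\vartheta=a+ib$ and $b\ne0$. Since

$$
\frac{d\Phi}{dc}=\frac{\sin L\vartheta-L\sin\vartheta}{2\sin\vartheta\,\sin^2N\vartheta},
$$

the critical point satisfies

$$
\sin L\vartheta=L\sin\vartheta. \tag{A.5}
$$

We draw three conclusions.

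First, the critical point is simple. Otherwise $\cos L\vartheta=\cos\vartheta$, which together with (A.5) forces $\sin\vartheta=0$.

Second, the critical value satisfies $|\tau|>1$. The real part of (A.5) shows that $\sin La\,\sin a\ge0$. Therefore

$$
|\sin(N+1)\vartheta|^2-|\sin N\vartheta|^2=\sin La\,\sin a+\sinh Lb\,\sinh b>0.
$$

Third, the critical value determines the critical point. Indeed, $U_N^2-U_{N-1}^2=\sin L\vartheta/\sin\vartheta=L$ gives $\mu^2=(\tau^2-1)/L$, and (A.4) then determines $c$.

Each local monodromy of $\Phi$ is consequently a transposition. The covering is connected, so these transpositions generate a transitive group, which must be $S_N$.

For the primed chain, $\tau$ is replaced by $1/\tau$. Its branch points lie in $|\tau|<1$, so the two chains have no branch point in common. A loop around one branch point acts on only one chain, and these loops generate $S_N\times S_N$. ∎

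Lemma 2 implies that the $2N$ functions $\lambda_k,\lambda_k'$ are linearly independent over $\mathbb Q$. To see this, apply a transposition to a relation and subtract. The coefficients must be constant within each chain. By (F2), the relation is then one between $1+\delta$ and $1-\delta$, so it is trivial.

In particular, the $E_\sigma^{(0)}$ are distinct in $\mathbb F$. By Hensel's lemma, the characteristic polynomial of $H$ has a unique root

$$
E_\sigma=E_\sigma^{(0)}+zE_\sigma^{(1)}+z^2E_\sigma^{(2)}+\cdots\in\mathbb F[[z]]
$$

with each of these constant terms. For small real $\delta\ne0$, its coefficients are given by non-degenerate perturbation theory. By uniqueness, the Galois group acts on the roots by permuting the entries of $s$ and of $s'$. Thus **an integer linear relation among the $E_\sigma$ remains valid under independent permutations of the two sets of modes.**

Suppose now that $\mathcal D_n$ is identically zero. Then one of its factors vanishes in the integral domain $\mathbb F[[z]]$. At order $z^0$, linear independence forces the four labels to satisfy $\sigma_a+\sigma_d=\sigma_b+\sigma_c$. The relation therefore has the form

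$$
E_\sigma-E_{\sigma+2\boldsymbol\alpha}-E_{\sigma+2\boldsymbol\beta}+E_{\sigma+2\boldsymbol\alpha+2\boldsymbol\beta}=0. \tag{A.6}
$$

Here $\boldsymbol\alpha=(\alpha,\alpha')$ and $\boldsymbol\beta=(\beta,\beta')$ are nonzero and have entries in $\{0,\pm1\}$. Their supports are disjoint, because the last label has entries $\pm1$. We show that (A.6) is impossible.

### A.3 First order

By (A.1),

$$
E_\sigma^{(1)}=-\sum_{k,l}s_kW_{kl}s_l',\qquad W_{kl}=\sum_jw_k(j)w_l'(j).
$$

At $\delta=0$, Eq. (A.2) gives

$$
W_{kl}=\frac4Lc_kc_l+\frac2L\mathbf 1_{k=l}.
$$

Set $\Gamma_{kl}=\alpha_k\beta_l'+\beta_k\alpha_l'$. The coefficient of $z$ in (A.6) and in its permuted versions gives, at $\delta=0$,

$$
\sum_{k,l}\Gamma_{\pi(k)\rho(l)}W_{kl}=0\qquad\text{for all }\pi,\rho\in S_N. \tag{A.7}
$$

Take the alternating sum of (A.7) over composing $\pi$, $\rho$ or both with the transposition $(1\,2)$. The result is

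$$
\big(\Gamma_{\pi(1)\rho(1)}-\Gamma_{\pi(1)\rho(2)}-\Gamma_{\pi(2)\rho(1)}+\Gamma_{\pi(2)\rho(2)}\big)\,\frac4L\big[(c_1-c_2)^2+1\big]=0.
$$

Hence $\Gamma_{kl}=g_k+h_l$ for some vectors $g$ and $h$.

By (F2), the row and column sums of $W$ are $\frac2L(1+c_k)$, which are distinct. Applying a single transposition in (A.7) now shows that $g$ and $h$ are constant. The entries of $W$ sum to $1$, so $\Gamma=0$.

Since $\alpha$ and $\beta$ have disjoint supports, $\Gamma=0$ means that $\alpha\beta'^T=0$ and $\beta\alpha'^T=0$. If $\alpha\ne0$, then $\beta'=0$, so $\beta\ne0$ and $\alpha'=0$. If $\alpha=0$, then $\alpha'\ne0$, so $\beta=0$. In either case, $\boldsymbol\alpha$ and $\boldsymbol\beta$ are supported in the same chain.

### A.4 Second order

Define

$$
R(x,y)=\frac{xy(1-xy)}{x+y}.
$$

**Lemma 3.** *The function $E_\sigma^{(2)}$ has at most a simple pole at $\delta=0$, with residue*

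$$
\frac8L\sum_{\substack{k<l\\ s_k=-s_k',\ s_l=-s_l'}}R(s_kc_k,s_lc_l). \tag{A.8}
$$

*Proof.* The second-order energy is a sum of terms $m(\delta)^2/\Delta(\delta)$ over intermediate states. Here $m$ is the matrix element of $\sum_jA_jA_j'$, and $\Delta$ is the initial energy minus the intermediate energy. Both are real analytic near $\delta=0$.

By (A.1), an intermediate state differs from $\sigma$ in two modes of one chain, or in two modes of each chain. In the first case, $\Delta(0)\ne0$ by (F1), so there is no pole.

Suppose that the modes $k,l$ of the first chain and $k',l'$ of the second are flipped. Write

$$
x_1=s_kc_k,\qquad x_2=s_lc_l,\qquad x_3=s'_{k'}c_{k'},\qquad x_4=s'_{l'}c_{l'}.
$$

Then $\Delta(0)=4(x_1+x_2+x_3+x_4)$. A pole requires $\Delta(0)=0$, which we now assume.

*The zero of $\Delta$ is simple.* By (A.3) and $\lambda'(\delta)=\lambda(-\delta)$,

$$
\dot\Delta(0)=\frac4L(x_1+x_2)\Big(\frac1{x_1x_2}+\frac1{x_3x_4}-2\Big). \tag{A.9}
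$$

By (F1), $x_1+x_2\ne0$. By (F3), the last factor equals $4\zeta-2$ for an algebraic integer $\zeta$. It is nonzero because $1/2$ is not an algebraic integer. The residue of this term is therefore $m(0)^2/\dot\Delta(0)$.

*Only exchange processes contribute.* Let $p,q,p',q'\in(0,\pi)$ have cosines $x_1,x_2,x_3,x_4$. Mode $k$ is flipped by $\eta(u_k)$ if $s_k=1$, and by $\eta(\bar u_k)$ if $s_k=-1$. At $\delta=0$, the corresponding vector is $\pm\sqrt{2/L}\sin pj$, and likewise for the other three modes. Write $\omega_j(p,q)$ for the value of $\omega_j$ on these sine waves. Equation (A.1) gives

$$
|m(0)|=4\Big|\sum_{j=0}^n\omega_j(p,q)\,\omega_j(p',q')\Big|.
$$

With $S_\vartheta(j)=\sin(\vartheta(j+\frac12))$, the product formulas for sines give

$$
\omega_j(p,q)=\frac2L\Big[\sin\tfrac{p+q}2\;S_{p-q}(j)-\sin\tfrac{p-q}2\;S_{p+q}(j)\Big]. \tag{A.10}
$$

The angles $p\pm q$ and $p'\pm q'$ lie in $\frac\pi L\mathbb Z\setminus\pi\mathbb Z$. By (A.2), the corresponding vectors $S_\vartheta$ have squared norm $L/2$, and two of them are orthogonal unless their angles have equal cosines.

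Hence $m(0)\ne0$ requires the pairs $\{\cos(p\pm q)\}$ and $\{\cos(p'\pm q')\}$ to share an element. On the other hand,

$$
(1+\cos(p+q))(1+\cos(p-q))=(x_1+x_2)^2=(x_3+x_4)^2=(1+\cos(p'+q'))(1+\cos(p'-q')),
$$

and this number is nonzero. Sharing one element thus forces the two pairs to coincide. Adding their elements gives $x_1x_2=x_3x_4$. Since $x_3+x_4=-(x_1+x_2)$, it follows that $\{x_3,x_4\}=\{-x_1,-x_2\}$. By (F1), this means that $\{k',l'\}=\{k,l\}$, $s_k'=-s_k$ and $s_l'=-s_l$.

*The residue.* For such a process, $\omega_j(\bar u,\bar v)=-\omega_j(u,v)$ and (A.10) give

$$
|m(0)|=4\sum_j\omega_j(p,q)^2=\frac8L\Big(\sin^2\tfrac{p+q}2+\sin^2\tfrac{p-q}2\Big)=\frac8L(1-x_1x_2).
$$

Equation (A.9) becomes $\dot\Delta(0)=\frac8L(x_1+x_2)(1-x_1x_2)/(x_1x_2)$. Therefore $m(0)^2/\dot\Delta(0)=\frac8LR(x_1,x_2)$. ∎

### A.5 Excluding the remaining resonances

The residue (A.8) only changes sign when $s$ and $s'$ are exchanged. By section A.3, we may thus assume that $\alpha'=\beta'=0$. Since $R(-x,-y)=-R(x,y)$, the residue equals

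$$
-\frac2L\sum_{k<l}(1-s_ks_k')(1-s_ls_l')\,R(s_k'c_k,s_l'c_l).
$$

Only its quadratic part in $s$ contributes to (A.6). For a real vector $v$ and $k\neq l$, define

$$
Q_{kl}^v=v_kP(c_k,c_l)+v_lP(c_l,c_k),\qquad P(x,y)=\frac{x^2y(1+y^2)}{x^2-y^2}.
$$

Checking the four choices of signs shows that $s_k's_l'R(s_k'c_k,s_l'c_l)=Q_{kl}^{s'}$.

Now set $\Gamma_{kl}=\alpha_k\beta_l+\alpha_l\beta_k$ for $k\ne l$. Taking the residue of the $z^2$ coefficient in (A.6) and in its permuted versions, we obtain

$$
\sum_{k<l}\Gamma_{\pi(k)\pi(l)}Q_{kl}^v=0\qquad\text{for all }\pi\in S_N, \tag{A.11}
$$

whenever $v$ is a rearrangement of $s'$.

The left side is linear in $v$. If $s'$ is constant, then (A.11) holds for $v=\mathbf 1=(1,\dots,1)$. Otherwise, subtracting two rearrangements shows that it holds for $v=e_1-e_2$. Fix the applicable $v$, and write $Q=Q^v$. We claim two properties.

- **(a)** There are four distinct indices with $Q_{ik}-Q_{il}-Q_{jk}+Q_{jl}\ne0$.
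- **(b)** The row sums $r_k=\sum_{l\ne k}Q_{kl}$ are not all equal.

Both follow because a nonconstant rational function of degree at most $d$ takes each value at most $d$ times.

*Case $v=e_1-e_2$.* For $k\ge4$, we have $Q_{1k}-Q_{3k}=P(c_1,c_k)$. The function $P(c_1,\cdot)$ has degree $3$, and there are $N-3>3$ distinct arguments. This proves (a).

For $k\ge3$, we have $r_k=P(c_1,c_k)-P(c_2,c_k)$. As a function of $c_k$, this has degree at most $5$ and a pole at $c_1$. There are $N-2>5$ distinct arguments, which proves (b).

*Case $v=\mathbf 1$.* Here $Q_{kl}=R(c_k,c_l)$. The function $R(c_1,\cdot)-R(c_2,\cdot)$ has degree at most $3$ and a pole at $-c_1$. Evaluating it at $c_3,\dots,c_N$ proves (a).

For (b), note that the $c_l$ are the roots of the degree-$N$ polynomial defined by $\cos\vartheta\mapsto\cos(L\vartheta/2)/\cos(\vartheta/2)$. Its logarithmic derivative at $-c_k$, where $\sin(L\vartheta/2)=0$, gives

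$$
\sum_{l=1}^N\frac1{c_k+c_l}=\frac1{2(1-c_k)}.
$$

Combining this with (F2) and the expansion

$$
R(x,y)=x(1+x^2)-x^2y-\frac{x^2(1+x^2)}{x+y},
$$

we find $r_k=r(c_k)$, where

$$
r(x)=Nx(1+x^2)-\frac{x^2}2-\frac{x^2(1+x^2)}{2(1-x)}-\frac{x(1-x^2)}2.
$$

This function has degree at most $4$ and a pole at $1$. Since $N>4$, (b) follows.

We can now finish the proof. Choose indices as in (a), and take the alternating sum of (A.11) over composing $\pi$ with $(i\,j)$, $(k\,l)$ or both. The result is the nonzero number in (a) times the corresponding expression for the permuted $\Gamma$. Since $\pi$ is arbitrary,

$$
\Gamma_{ik}-\Gamma_{il}-\Gamma_{jk}+\Gamma_{jl}=0
$$

for every choice of four distinct indices. It follows that $g_k=\frac12(\Gamma_{kl}+\Gamma_{km}-\Gamma_{lm})$ does not depend on the choice of distinct $l,m\ne k$, and that $\Gamma_{kl}=g_k+g_l$.

Equation (A.11) now reads $\sum_kg_{\pi(k)}r_k=0$ for all $\pi$. By (b), $g$ is constant, so all the $\Gamma_{kl}$ are equal.

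This is impossible. If $\alpha_k\ne0$ and $\beta_l\ne0$, then $\Gamma_{kl}=\alpha_k\beta_l\ne0$. But among any three indices, two lie both inside or both outside the support of $\alpha$, and $\Gamma$ vanishes on that pair.

Hence (A.6) cannot hold, and $\mathcal D_n$ is not identically zero. By homogeneity, it is nonzero at all generic couplings. ∎

## B Proof of Lemma 1

Write $y_a=|\langle a|\psi\rangle|^2$, and let $q\ge2$ be an integer. For a uniformly random qubit, $\mathbb E(|\psi_j\rangle\langle\psi_j|)^{\otimes q}$ is the projector onto the symmetric subspace divided by $q+1$. For a uniformly random product state, it follows that $\mathbb E\,y_a^q\le(q+1)^{-n}$.

The overlap $|\langle\varphi_j|\psi_j\rangle|^2$ of a uniformly random qubit is uniform on $[0,1]$, so each cap in (2.5) has measure $\kappa$. Our input distribution therefore has density at most $\kappa^{-n}$ relative to the uniform product distribution. This gives

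$$
\mathbb E_\psi\sum_ay_a^q\le\Big(\frac2{\kappa(q+1)}\Big)^n.
$$

Since $\sum_ay_a=1$, Jensen's inequality gives $\sum_ay_a^2\le(\sum_ay_a^q)^{1/(q-1)}$. A second application of Jensen's inequality yields

$$
\mathbb E_\psi\sum_ay_a^2\le\Big(\frac2{\kappa(q+1)}\Big)^{n/(q-1)}.
$$

Take $q=\lceil4/\kappa\rceil-1$. The base is at most $1/2$ and $q-1\le4/\kappa$, which proves the first bound. For $\kappa=1$, take $q=2$. ∎

## C Proof of Theorem 2 and Corollary 1

**Linear XEB.** Let $B$ be a traceless single-qubit observable with $B^2=I$, acting on any site. Set $f(t)=\langle\psi|e^{iHt}Be^{-iHt}|\psi\rangle$.

By Theorem 1, the spectrum is simple. Each eigenvector $|a\rangle$ is then an eigenvector of both $X^{\otimes n}$ and $Z^{\otimes n}$. Every single-qubit Pauli operator anticommutes with one of these symmetries, so $B_{aa}=0$ for all $a$.

The frequencies $E_a-E_b$ with $a\ne b$ are distinct by (2.2). With $y_a=|\langle a|\psi\rangle|^2$, the standard estimate [5, 6] gives

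$$
\lim_{T\to\infty}\frac1T\int_0^Tf(t)^2dt=\sum_{a\ne b}y_ay_b|B_{ab}|^2\le\sum_{a,b}\frac{y_a^2+y_b^2}2|B_{ab}|^2=\sum_ay_a^2. \tag{C.1}
$$

By bounded convergence and Lemma 1, $\langle f^2\rangle\le2^{-\kappa n/4}$. For $\kappa=1$, we get $\langle f^2\rangle\le(2/3)^n$. This proves the first bound in (2.6).

**Cross-entropy.** We must control the logarithm near $f=\pm1$. Set $\Lambda=\|O_E\|_\infty=-\ln\min_xp(x)$, so that $\Lambda\ge\ln2$. If $|f|\le1/2$, then $|\mathrm{artanh}f|\le\frac43|f|$. If $|f|>1/2$, then $|\mathrm{artanh}f|\le\Lambda/2$. In both cases,

$$
\epsilon(O_E)\le8f^2\Lambda^2. \tag{C.2}
$$

Let $F\ge0$ be a one-qubit operator. For a uniformly random qubit, $\langle\psi_j|F|\psi_j\rangle\ge\frac12\mathrm{Tr}\{F\}\,\xi$, where $\xi$ is uniform on $[0,1]$. Hence

$$
\mathbb E\,\langle\psi_j|F|\psi_j\rangle^{-1/2}\le2\big(\tfrac12\mathrm{Tr}\{F\}\big)^{-1/2}.
$$

The probability $p(x)$ is the expectation in $|\psi\rangle$ of a projector of rank $2^{n-1}$. Applying the last inequality one qubit at a time gives $\mathbb E\,p(x)^{-1/2}\le2^n\sqrt2$ for uniformly random product inputs. The density bound from appendix B then gives, at every time,

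$$
\mathbb E_\psi\,e^{\Lambda/2}\le\sum_x\mathbb E_\psi\,p(x)^{-1/2}\le3(2/\kappa)^n.
$$

Set $\Lambda_0=2n\ln(8/\kappa)$. The function $x^2e^{-x/2}$ decreases for $x\ge4$, and $\Lambda_0\geq4$. Therefore

$$
\mathbb E_\psi\big[\Lambda^2\mathbf 1_{\Lambda>\Lambda_0}\big]\le\Lambda_0^2e^{-\Lambda_0/2}\,\mathbb E_\psi\,e^{\Lambda/2}\le3\Lambda_0^2\,4^{-n}. \tag{C.3}
$$

Combining (C.2) and (C.3) with $|f|\le1$, we obtain

$$
\langle\epsilon(O_E)\rangle\le8\Lambda_0^2\big(\langle f^2\rangle+3\cdot4^{-n}\big)\le32\Lambda_0^2\,2^{-\kappa n/4}.
$$

This is the second bound in (2.6).

**Gradients.** We have $\|O_\chi\|_\infty\le1$, and (C.3) gives $\langle\|O_E\|_\infty^2\rangle\le2\Lambda_0^2$. Inserting these bounds and (2.6) into (2.4) completes the proof of Theorem 2. ∎

**Corollary 1.** Take $|\varphi_j\rangle=|0\rangle$ for all $j$. By Lemma 1, some product state $|\psi\rangle$ in the caps (2.5) satisfies $\sum_ay_a^2\le2^{-\kappa n/4}$. Up to a phase, write $|\psi_j\rangle=g_j|0\rangle+h_j|1\rangle$ with $g_j\ge\sqrt{1-\kappa}$, and set

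$$
U_j=\begin{pmatrix}g_j&-h_j^*\\h_j&g_j\end{pmatrix}.
$$

Then $\|U_j-I\|_\infty^2=2-2g_j\le2\kappa$. Measuring $Z_1$ after evolving $|0\rangle^{\otimes n}$ with $U^\dagger HU$ is the same as measuring $B=U_1Z_1U_1^\dagger$ after evolving $|\psi\rangle$ with $H$. The claim follows from (C.1). ∎

## D Proof of Proposition 1

**Part 1.** Expand $V^\dagger Z_1V=\sum_Po_PP$ in Pauli strings, so that $\sum_Po_P^2=1$. Let $\mathbf r_j=(1,r_j^x,r_j^y,r_j^z)$ contain the Bloch vector of $|\psi_j\rangle$, and put $G_j=\mathbb E[\mathbf r_j\mathbf r_j^T]$. Independence gives

$$
\mathbb E_\psi f^2=o^T\Big(\bigotimes_jG_j\Big)o.
$$

It suffices to bound the least eigenvalue of $G_j$. Rotating the cap does not change this eigenvalue, so we center it at $|0\rangle$. Then $r_j^z$ is uniform on $[1-2\kappa,1]$.

The two transverse eigenvalues are $\kappa-\frac23\kappa^2\ge\kappa/3$. The remaining $2\times2$ block has determinant $\kappa^2/3$ and trace at most $2$. Hence $G_j\ge(\kappa^2/6)I$. For $\kappa=1$, we have $G_j=\mathrm{diag}(1,\frac13,\frac13,\frac13)$. Both bounds now follow from (2.3).

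**Part 2.** First let $J_z=0$. The spans of $\gamma_1,\dots,\gamma_n$ and of $\gamma_1',\dots,\gamma_n'$ are each invariant under commutation with $H$. Thus $Y_1(t)=\gamma_1(t)$ and $X_1(t)=\gamma_1'(t)$ each contain at most $n$ frequencies, and $Z_1(t)=-iX_1(t)Y_1(t)$ contains at most $n^2$. If $J_x=0$ or $J_y=0$, a cyclic relabeling of the Pauli axes reduces to this case.

We can therefore write $f(t)=\sum_mf_me^{i\nu_mt}$ with at most $n^2$ distinct real frequencies. By the Cauchy–Schwarz inequality,

$$
\lim_{T\to\infty}\frac1T\int_0^Tf(t)^2dt=\sum_m|f_m|^2\ge\frac{f(0)^2}{n^2}.
$$

Up to a sign, $f(0)$ is uniform on $[1-2\kappa,1]$. Hence $\mathbb E_\psi f(0)^2=(1-\kappa)^2+\kappa^2/3\ge1/4$, and $\langle\epsilon(O_\chi)\rangle\ge1/(2n^2)$. ∎
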